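# The slowest equilibrium genealogies of conditional sequential Monte Carlo with multinomial resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how slowly the genealogy of a conditional sequential Monte Carlo algorithm can coalesce when its kernels and potentials are arbitrary. The algorithm uses $N$ particles and multinomial resampling, and its immortal trajectory is drawn from the target. For $2\le n\le N$ particles sampled from the terminal weights, we show that the supremum over models of the expected tree height is of order $N\log n$, and that of the expected tree length is of order $N(\log n)^2$. Each exceeds its value under Kingman's coalescent by a factor of order $\log n$. The probability that $k$ lineages stay distinct for $\tau N$ generations is at most $e^{-(k-1)\tau/2}$, and the exponent has the right order in $k$. The models giving the lower bounds depend on $N$. As an application, particle Gibbs built on this algorithm has cost at least quadratic in the time horizon for every target whose initial marginal has no atoms.

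## 1 Introduction

Sequential Monte Carlo (SMC) approximates a distribution on paths by repeatedly moving, weighting and resampling $N$ particles. Conditional SMC (Andrieu et al., 2010) forces one prescribed path, the immortal trajectory, to survive. Drawing a new immortal trajectory from the output gives the path update of particle Gibbs. This update changes nothing before the generation at which the new path merges with the old one, so slow coalescence is desirable.

Brown et al. (2021), building on Koskela et al. (2020), studied this genealogy under a strong mixing condition and stated a limit theorem with the coalescent of Kingman (1982) as its limit. A gap in the underlying argument, found by Rubenthaler, is discussed by Koskela et al. (2024), who prove a corrected theorem under a further assumption. These papers concern well-behaved models. However, the user has great freedom in choosing kernels and potentials, which raises an extremal question. Over all models, for how long can conditional SMC keep lineages apart?

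A natural guess is that nothing beats constant potentials. They are the ideal at which twisting methods aim (Guarniero et al., 2017), and they produce the neutral Wright–Fisher genealogy. We show that the guess is wrong, and find the true orders of magnitude. Throughout, resampling is multinomial and the immortal trajectory is distributed according to the target.

Theorem 1 holds for every model. It bounds the probability that $k$ lineages remain distinct by the $k$th root of its Wright–Fisher value. It also bounds the expected height and length of the tree of $n$ weighted draws by multiples of $N\log n$ and $N(\log n)^2$. Theorem 2 shows that both orders are attained, and that the slowest exponential decay rate for $k$ lineages is linear in $k$, whereas Kingman's rate $\binom k2$ is quadratic. Kingman's rate is beaten for every $k\ge3$. The models in Theorem 2 have finite state spaces, depend on $N$, and have potentials that are not bounded uniformly in $N$. They use the sampling noise of the algorithm to simulate frequency-dependent selection.

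The closest earlier bounds require assumptions on the model. Andrieu et al. (2018) and Lindsten et al. (2015) show that, under mixing conditions, a number of particles linear in the time horizon $T$ suffices for particle Gibbs. Corollary 1 is a converse needing only an atomless initial marginal. Jacob et al. (2015) give a storage bound $T+O(N\log N)$ for the unconditional filter with bounded potentials. Corollary 2 shows that for the conditional algorithm, when only the last potential is bounded above and below, the worst case is $T+\Theta(N\log^2N)$.

The moment identity behind Theorem 1 is known for the standard algorithm (Del Moral et al., 2009; Cérou et al., 2011; Lee and Whiteley, 2018), and Cérou et al. (2026) treat its martingale form for pairs. Our use of it is to take a $k$th root, which turns it into a statement about conditional SMC. Genealogies biased by a normalising constant have been computed in particular solvable models by Brunet and Derrida (2013) and Huillet (2014).

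## 2 Conditional sequential Monte Carlo

A *model* consists of a horizon $T$, an initial law $\mu$, Markov kernels $K_1,\dots,K_T$ between Polish spaces, and non-negative potentials $g_0,\dots,g_T$. Its target is
$$\pi(dx_{0:T})=\frac1Z\,\mu(dx_0)g_0(x_0)\prod_{t=1}^TK_t(x_{t-1},dx_t)\,g_t(x_{t-1},x_t),$$
and we require only that $0<Z<\infty$.

**Algorithm 1.** For $i=1,\dots,N$ independently, sample $X_0^{(i)}\sim\mu$ and set $W_0^{(i)}=g_0(X_0^{(i)})/N$. Then, for $t=0,\dots,T-1$ and independently for each $i$:

1. Sample a parent $a=a_t^{(i)}$ from a probability vector $r_t^{(1:N)}$.
2. Sample $X_{t+1}^{(i)}\sim K_{t+1}(X_t^{(a)},\cdot)$.
3. Set $W_{t+1}^{(i)}=W_t^{(a)}g_{t+1}(X_t^{(a)},X_{t+1}^{(i)})/(Nr_t^{(a)})$.

The *standard rule* is $r_t^{(i)}\propto W_t^{(i)}$, with $r_t$ uniform if all weights vanish. More generally, a *selection rule* lets $r_t$ be any measurable function of generations $0,\dots,t$ such that $r_t^{(i)}>0$ whenever $W_t^{(i)}>0$ (cf. Liu, 2001, Chapter 3). We call the collection of all positions and parents the *run*, write $\mathbb P$ for its law, and set $\hat Z=\sum_iW_T^{(i)}$. A *weighted draw* is a terminal index $i$ chosen with probability $W_T^{(i)}/\hat Z$.

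Conditional SMC takes a trajectory $x^\star_{0:T}$ and independent uniform indices $b_0,\dots,b_T$. It sets $X_t^{(b_t)}=x_t^\star$ and $a_t^{(b_{t+1})}=b_t$, and generates everything else as in Algorithm 1. With the standard rule, this is the conditional algorithm considered by Brown et al. (2021).

**Standing Assumption:** The immortal trajectory $x^\star_{0:T}$ has law $\pi$.

This is the situation in every iteration of a stationary particle Gibbs chain. We write $\mathbb P^\star$ for the resulting law. The following identity goes back to Andrieu et al. (2010).

**Lemma 1.** *For every non-negative function $F$ of the run, $\mathbb E^\star[F]=\mathbb E[\hat ZF]/Z$. Under $\mathbb P^\star$ and given the run, $b_T$ is a weighted draw.*

*Proof.* Fix a run and a terminal index $b_T$, with ancestral indices $b_{0:T}$. Then $W_T^{(b_T)}$ is the product of the potentials along this line, divided by $N^{T+1}\prod_{t<T}r_t^{(b_t)}$. Multiplying $\mathbb P$ by $W_T^{(b_T)}/Z$ therefore replaces the factors belonging to the line by $N^{-(T+1)}\pi$, and leaves the others unchanged. This is the joint law of the run and $b_T$ under $\mathbb P^\star$. ∎

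## 3 Extremal bounds for conditional SMC genealogies

Take $n$ weighted draws, independently given the run. Let $A_n(s)$ be the number of their distinct ancestors in generation $T-s$, which is non-increasing in $s$. Define
$$p_k(s)=\mathbb P^\star[A_k(s)=k\mid\text{run}],\qquad H_{n,k}=|\{0\le s\le T:A_n(s)\ge k\}|,$$
$$L_n=\sum_{k=2}^nH_{n,k}=\sum_{s=0}^T\{A_n(s)-1\}.$$
We call $H_{n,2}$ the height of the tree and $L_n$ its length. Finally, let $\rho_k=(N)_k/N^k$, where $(N)_k$ is the falling factorial.

With constant potentials and the standard rule, $\hat Z=Z$ and the genealogy is that of the Wright–Fisher model, so $\mathbb E^\star[p_k(s)]=\rho_k^{s+1}$. In Kingman's coalescent with time unit $N$, the analogue of $H_{n,k}$ has mean $2N\{1/(k-1)-1/n\}$, and that of $L_n$ has mean asymptotic to $2N\log n$.

**Theorem 1.** *Under the standing assumption, for every model, every selection rule, $2\le k\le n\le N$ and $0\le s\le T$,*
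$$\mathbb P^\star[A_k(s)=k]\le\mathbb E^\star\big[p_k(s)^{1/k}\big]\le\rho_k^{(s+1)/k}\le\exp\Big\{-\frac{(k-1)(s+1)}{2N}\Big\}.\tag{1}$$
*Moreover,*
$$\mathbb E^\star[H_{n,k}]\le\frac{2N\{2+\log(n/k)\}}{k-1},\qquad\mathbb E^\star[L_n]\le N(3+\log n)^2.\tag{2}$$

*Proof.* Let $h_T=1$ and $h_t(x)=\int K_{t+1}(x,dx')g_{t+1}(x,x')h_{t+1}(x')$. Put $M_t^{(i)}=W_t^{(i)}h_t(X_t^{(i)})$, with $0\cdot\infty=0$, and let $\mathcal G_t$ be generated by generations $0,\dots,t$. Under $\mathbb P$, the particles of generation $t+1$ are independent given $\mathcal G_t$, and
$$\mathbb E\big[M_{t+1}^{(i)}\mathbf 1\{a_t^{(i)}=j\}\mid\mathcal G_t\big]=M_t^{(j)}/N.\tag{3}$$
In particular $S_t=\sum_iM_t^{(i)}$ is a martingale, if we set $S_{-1}=Z$ and take $\mathcal G_{-1}$ trivial.

Let $t_0=T-s$. For $t\ge t_0$, let $Y_t$ be the sum of $M_t^{(i_1)}\cdots M_t^{(i_k)}$ over ordered $k$-tuples with distinct ancestors in generation $t_0$. Applying (3) to each of the $(N)_k$ tuples of distinct children gives
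$$\mathbb E[Y_{t+1}\mid\mathcal G_t]=\rho_kY_t,\qquad\mathbb E[Y_{t_0}\mid\mathcal G_{t_0-1}]=\rho_kS_{t_0-1}^k.$$
Since $Y_T=\hat Z^kp_k(s)$, Lemma 1 and the conditional Jensen inequality yield
$$Z\,\mathbb E^\star\big[p_k(s)^{1/k}\big]=\mathbb E\big[Y_T^{1/k}\big]\le\rho_k^{(s+1)/k}\,\mathbb E[S_{t_0-1}]=\rho_k^{(s+1)/k}Z.$$
The other two inequalities in (1) follow from $p_k(s)\le1$ and $\rho_k\le e^{-k(k-1)/(2N)}$.

If $A_n(s)\ge k$, then some $k$ of the draws have distinct ancestors. Given the run, this has probability at most
$$\min\Big\{1,\binom nkp_k(s)\Big\}\le\frac{en}k\,p_k(s)^{1/k}.$$
Hence
$$\mathbb E^\star[H_{n,k}]\le\int_0^\infty\min\Big\{1,\frac{en}ke^{-(k-1)v/(2N)}\Big\}dv=\frac{2N\{2+\log(n/k)\}}{k-1}.$$
Sum over $k$, using $\sum_{j=1}^{n-1}\{2+\log(n/j)\}/j\le2+3\log n+\frac12(\log n)^2$, to obtain the bound on $L_n$. ∎

Appendix C gives a selection rule for which the middle inequality of (1) is asymptotically an equality. Our main result is that the standard rule already attains the orders in (1) and (2).

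**Theorem 2.** *Use the standard rule under the standing assumption. For each $N$, let $\sup$ denote the supremum over all models with finite state spaces, including the choice of $T$. There are absolute constants $c,C>0$ such that the following hold.*

*(a) If $2\le k\le N^c$ and $2k\le n\le N$, then $\sup\mathbb E^\star[H_{n,k}]\ge cN\log(n/k)/k$.*

*(b) If $2\le n\le N$, then $\sup\mathbb E^\star[H_{n,2}]\ge cN\log n$ and $\sup\mathbb E^\star[L_n]\ge cN(\log n)^2$.*

*(c) For fixed $k\ge2$ and $\tau\ge1$,*
$$\liminf_{N\to\infty}\ \sup\mathbb P^\star\big[A_k(\lfloor\tau N\rfloor)=k\big]\ge e^{-Ck\tau}.$$

*(d) For each $k\ge3$ there is $\gamma<\binom k2$ such that the limit inferior in (c) is at least $e^{-\gamma\tau}$ for all sufficiently large $\tau$.*

*Proof outline.* We divide the particles into hereditary classes, and wish to help any class that is close to extinction. A potential cannot see the size of a class. However, a large class is more likely than a small one to produce a rare and very heavy particle, which can crowd a chosen set of states out of the next generation (Lemma 2). We therefore offer extra weight to every class, and let large classes destroy their own offers. The result resembles immigration (Lemma 3) and keeps most classes alive (Lemma 4).

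Destroyed offers still contribute to $Z$, and we limit that contribution by giving each lineage a budget (Lemma 5). Section 3.1 deduces (a)–(c). Part (d) needs only Lemma 2 and is proved in Appendix B.

We have not optimised the constants. For $k=2$ and the standard rule, our results place the slowest decay rate between $1/2$ and Kingman's value $1$, and we do not determine it.

For the rest of this section we use the standard rule and finite state spaces. The *weight vector* $x$ of a generation lists the total weight $x_z$ of the particles in each state $z$. We write $|\cdot|$ for the $\ell^1$ norm, $f=x/|x|$ for the frequencies and $e_z$ for the basis vectors. The weight vectors form a Markov chain whose transitions commute with scaling. We build models from two ideal operations.

- A *linear step*, with non-negative matrix $Q$, maps $x$ to $xQ$.
- A *gate* has a non-negative intensity vector $\lambda$ and a target set of states $\Gamma$. With probability $1-e^{-\lambda\cdot f}$ it sets $x_z=0$ for all $z\in\Gamma$. Otherwise it does nothing.

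A *neutral generation* has the identity kernel and potential $1$.

Each construction has a size parameter $\ell\ge2$. We write $\tilde O(v)$ for a quantity of modulus at most $\ell^{C'}v$, with $C'$ absolute. We assume that $\ell\le N^{c_0}$ for a sufficiently small absolute $c_0>0$, so that each of the finitely many terms $\tilde O(N^{-\alpha})$ below is as small as required. Let $\mathbb P^0$ be the law of conditional SMC whose immortal trajectory stays in a distinguished state $0$.

**Lemma 2.** *Suppose that the number of states and the entries of $Q$ and $\lambda$ are $\tilde O(1)$. A linear step can be implemented in one generation, and a gate in two, with the following properties under $\mathbb P$.*

*(i) The output can be coupled to the ideal output so that they differ by at most $N^{-1/10}|x|$, outside an event of probability $N^{-1/10}$.*

*(ii) The mean output is exactly $xQ$ for a linear step, and exactly $x$ for a gate.*

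*Property (i) also holds under $\mathbb P^0$, provided that $Q(0,0)=1$, $\lambda_0=0$ and $0\notin\Gamma$.*

There is no conflict between (i) and (ii): the weight that a gate usually removes is recovered on a rare event.

*Proof.* Take $|x|=1$. For a linear step, let the potential $g(z,z')$ be the sum of row $z$ of $Q$. Let $K(z,z')=Q(z,z')/g(z,z')$, with $K$ arbitrary on zero rows. The output is an average of $N$ independent vectors with mean $xQ$ and norm $\tilde O(1)$, so Chebyshev's inequality gives (i). An immortal particle changes the output by $\tilde O(1/N)$.

For a gate, put $\epsilon=N^{-2/3}$ and add a state called the *probe*.

- In the first generation, a child of a particle in state $z$ becomes a probe with probability $\lambda_z/N$, and then has potential $N^{5/3}$. Otherwise it stays at $z$, with potential $(1-\lambda_z/N)^{-1}\epsilon^{\mathbf 1\{z\in\Gamma\}}$.
- In the second generation no particle moves. The potential is $0$ at the probe and $\epsilon^{-\mathbf 1\{z\in\Gamma\}}$ at $z$.

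The product of the two mean matrices is the identity on the original states, which proves (ii).

Let $J$ be the number of probes in the first generation. Then $\mathbb E[J]=\tilde O(1)$ and $\mathbb P[J=0]=e^{-\lambda\cdot x}+\tilde O(1/N)$. After that generation the probes have total weight $J/\epsilon$, and state $z$ has weight $\epsilon^{\mathbf 1\{z\in\Gamma\}}x'_z$, where $|x'|\le2$ and $\mathbb E|x'-x|^2=\tilde O(1/N)$. The total weight is $S\le2+J/\epsilon$. Condition on the first generation.

- If $z\notin\Gamma$, the output at $z$ has mean $x'_z$ and variance at most $2S/N$. Here $\mathbb E[S/N]=\tilde O(N^{-1/3})$.
- If $z\in\Gamma$ and $J=0$, it has mean $x'_z$ and variance at most $Sx'_z/(\epsilon N)\le4N^{-1/3}$.
- If $J\ge1$, the probability that any parent is chosen from $\Gamma$ is at most $2N\epsilon^2=2N^{-1/3}$.

Couple the ideal gate to the event $\{J\ge1\}$. Outside an event of probability $\tilde O(N^{-1/3})$, the mean squared error is $\tilde O(N^{-1/3})$. Chebyshev's inequality bounds the failure probability in (i) by $\tilde O(N^{-2/15})\le N^{-1/10}$. Under $\mathbb P^0$ there are $N-1$ free draws, and the immortal particle contributes weights $1/N$ and $S/N$ in the two generations. The same estimates apply. ∎

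We now describe the models. Their parameters include $\Lambda\ge1$ and $D\ge0$. Put
$$\delta=N^{-1/20},\qquad B=\lceil10^8\Lambda\rceil,\qquad I=\min\{i:2^{i-1}\ge10^6\Lambda\}.$$
Apart from temporary states, the states are $0$ and pairs $(j,u)$. Here $j$ is a *class* and $u\in\{0,\dots,B\}$ is a *debt*. A pair is *solvent* if $u<B$. Each class has a *scale* $m_j\ge1$.

All particles start at $0$, with $g_0=1$. Class $j$ is *born* in a linear step that leaves $x_0$ unchanged and gives $(j,0)$ the weight $x_0/(4m_j)$. A *round* consists of three parts.

1. For each class $j$ already born and each $i=1,\dots,I$, make an *offer* as follows. A linear step creates temporary copies $(j,u)'$ with weights $8m_j2^i\delta\,x_{(j,u)}$. Next comes a gate whose target is the set of copies, with intensity $2^im_j$ on the states $(j,u)$ and zero elsewhere. A linear step then moves the weight of $(j,u)'$ to $(j,(u+i)\wedge B)$.
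2. A linear step multiplies the weights in each class $j$ by $1-Dm_j\delta$.
3. Run $\lceil\delta N\rceil$ neutral generations.

We use two designs.

**Design I.** Here $m\ge4$ classes, all of scale $m$, are born together, and $\lceil\tau/\delta\rceil$ rounds follow. We take $D=0$, $\Lambda=m\tau\ge1$ and $\ell=m+\Lambda$.

**Design II.** Let $q\ge12$ be an integer and $1\le\Lambda\le2^q$. We take $D=128$ and $\ell=16^q+\Lambda$. There are phases $l=q+1,\dots,2q$. Phase $l$ opens with one linear step, which halves the weights of all existing classes and gives birth to a *cohort* $l$ of $4^l$ new classes. It continues with $\lceil\Lambda4^{-l}/\delta\rceil$ rounds. During phase $l$, the classes of cohort $h\le l$ have scale $2^{l+h}$.

In both designs, for every class $j$ and at every time respectively,
$$\sum_{\text{rounds since the birth of }j}m_j\delta\le3\Lambda,\qquad\sum_{j\text{ already born}}\frac1{m_j}\le2.\tag{4}$$
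Classes are inherited. Thus particles of positive weight in different classes have different ancestors in every generation since both classes were born.

Write $f_j=\sum_uf_{(j,u)}$ and $y_j=m_jf_j$. Let $\iota=0$ under $\mathbb P$ and $\iota=1$ under $\mathbb P^0$. Define
$$v(f)=\sum_{j,u}m_jf_{(j,u)}\Big\{8\sum_{i=1}^I2^ie^{-2^iy_j}\,e_{(j,(u+i)\wedge B)}-D\,e_{(j,u)}\Big\},$$
$$\mathcal LF=\frac12\sum_{z,z'}f_z(\mathbf 1\{z=z'\}-f_{z'})\partial_z\partial_{z'}F+\Big\{v-\Big(\sum_zv_z\Big)f+\iota(e_0-f)\Big\}\cdot\nabla F.$$
If $F$ is homogeneous of degree zero, Euler's identity reduces this to
$$\mathcal LF=\frac12\sum_zf_z\partial_z^2F+(v+\iota e_0)\cdot\nabla F.\tag{5}$$
Call a round *regular* if the total weight stays positive and the frequencies change by a vector $\Delta$ with $|\Delta|\le\delta^{1/12}$. Call a birth step regular if it meets the tolerance in Lemma 2(i).

**Lemma 3.** *Under $\mathbb P$ or $\mathbb P^0$, a round started from any $f$ is irregular with probability $\tilde O(\delta^{5/4})$. If $F$ and its derivatives up to order three are $\tilde O(1)$ within distance $\delta^{1/12}$ of $f$, then*
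$$\mathbb E[F(f+\Delta);\text{ regular}]=F(f)+\delta\mathcal LF(f)+\tilde O(\delta^{5/4}).$$

The proof is a Taylor expansion, given in Appendix A. Put $c_1=10^{-7}$. Say that class $j$ *succeeds* if, at the end, its solvent states have total frequency at least $c_1/m_j$.

**Lemma 4.** *Each class succeeds with probability at least $3/4$. This holds in Design I under $\mathbb P$ or $\mathbb P^0$, and in Design II under $\mathbb P^0$.*

*Proof.* Let $\beta(y)=8\sum_{i=1}^I2^iye^{-2^iy}$, so that the coordinates of $v$ in class $j$ sum to $\beta(y_j)-Dy_j$. We have
$$we^{-w}\le2\int_{w/2}^we^{-r}dr,\qquad w^2e^{-w}\le\frac83\int_{w/2}^wre^{-r}dr.$$
Summing over $w=2^iy$, and using $i\le2^{i-1}$, gives the first two of the bounds
$$\beta(y)\le16,\qquad8\sum_{i=1}^Ii2^ie^{-2^iy}\le\frac{11}{y^2},\qquad\beta(y)\ge2\quad\text{for }2^{-I}\le y\le1.\tag{6}$$
The third holds because some $2^iy$ lies in $[1,2]$ and $16e^{-2}>2$.

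We observe the process after each round and each birth step. There are $\tilde O(1/\delta)$ observations, so the errors in Lemma 3 sum to $\tilde O(\delta^{1/4})$. We *halt* at the first irregular round or birth step. All test functions below are non-negative, and we give them the value zero on that event.

*Step 1: state $0$ stays common in Design II.* During phase $l$, let $U_h$ be $2^{l-h}/f_0$ times the frequency of cohort $h$. We also halt when some $U_h$ exceeds $1/2$. Before halting, $(1-f_0)/f_0=\sum_h2^{h-l}U_h\le1$, so $f_0\ge1/2$.

In (5) applied to $U_h$, the second-order term is $U_h/f_0$ and cancels the term in $\iota=1$. By (6),
$$\mathcal LU_h\le2^{l+h}(32-128U_h),\qquad\sum_zf_z(\partial_zU_h)^2=\frac{2^{l-h}U_h+U_h^2}{f_0}\le2^{l-h+1}.$$
Let $\chi(w)=(w-\frac14)_+^4$. Then $\chi'(U_h)\mathcal LU_h\le0$ and $\chi''(U_h)\le1$, so $\mathcal L\chi(U_h)\le2^{l-h}$.

An ideal birth step starts the new cohort at $U_l=1/4$ and preserves the other $U_h$. A regular one does so up to $\tilde O(\delta^2)$. Summing Lemma 3, the expectation of $\chi(U_h)$ at halting or at the end is therefore at most
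$$\sum_{l\ge h}2^{l-h}\Lambda4^{-l}+\tilde O(\delta^{1/4})\le2\Lambda4^{-h}+\tilde O(\delta^{1/4}).$$
Since $\chi(1/2)=1/256$, the probability of halting is at most
$$512\Lambda\sum_{h>q}4^{-h}+\tilde O(\delta^{1/4})\le0.05.$$
In Design I it is $\tilde O(\delta^{1/4})$.

*Step 2: drift bounds for one class.* Fix $j$ and write $y=y_j$. Let $V=1/y$ in Design I and $V=f_0/y$ in Design II. Let $R=\sum_uuf_{(j,u)}/f_j$ be the mean debt. We *stop* on halting or when $V\ge2^{I-1}$. Before stopping,
$$V\le1/y\le2V,\qquad y\ge2^{-I},$$
so Lemma 3 applies to $V$ and $R$. After a regular birth, $V\le6$ and $R=0$. Later regular birth steps change both by $\tilde O(\delta^2)$.

In Designs I and II respectively,
$$\mathcal LV=m\{1-f_j-\beta(y)\}V^2+\Big\{\iota+\sum_{j'}\beta(y_{j'})\Big\}V,\qquad\mathcal LV=m_j\Big\{\frac{1-\beta(y)}y+128\Big\}V+\frac1y.$$
Both expressions are at most $m_j[\{1-\beta(y)\}V/y+130V]$. If $y\le1$, then (6) gives $\{1-\beta(y)\}V/y\le-V^2$. If $y>1$, this term is at most $1\le2-V^2$. Hence
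$$\mathcal LV\le m_j(2+130V-V^2)\le m_j\big(9000-V-\tfrac12V^2\big).\tag{7}$$
Next, $\partial_{(j,u)}R=(u-R)/f_j$ and $\partial^2_{(j,u)}R=-2(u-R)/f_j^2$. Only the offers therefore contribute to (5), and by (6),
$$\mathcal LR\le8m_j\sum_ii2^ie^{-2^iy}\le44m_jV^2.\tag{8}$$

*Step 3: conclusion.* Let $\Sigma$ be the sum of $m_j\delta V^2$ over the rounds begun before stopping. Summing Lemma 3, with (7) and (4), gives
$$2^{I-1}\Pr[\text{stopped but not halted at that time}]+\tfrac12\mathbb E[\Sigma]\le4\cdot10^4\Lambda.$$
The probability on the left is thus at most $0.04$. By (8),
$$\mathbb E[R_{\rm end};\text{ never stopped}]\le44\,\mathbb E[\Sigma]+1\le4\cdot10^6\Lambda.$$
By (7), a round takes the quantity $w=\mathbb E[V;\text{ not yet stopped}]$ to at most $(1-m_j\delta)w+9000m_j\delta+\tilde O(\delta^{5/4})$. Hence $w\le10^4$ throughout.

By Markov's inequality, with probability at least $1-0.05-0.04-0.08-0.04>3/4$, we never stop and finish with $R\le B/2$ and $V\le3\cdot10^5$. On this event at least half of the weight of the class is solvent, and $f_j/2\ge1/(4m_jV)\ge c_1/m_j$. ∎

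**Lemma 5.** *In both designs, the expected total solvent weight at the end, under $\mathbb P$, is at most $e^{C_1\Lambda}$ for an absolute constant $C_1\ge1$.*

*Proof.* By Lemma 2(ii), expected weights are computed by ignoring the gates. Offer $i$ then multiplies $\sum_{u<B}4^{-u}\mathbb E[x_{(j,u)}]$ by at most $1+8m_j2^{-i}\delta$. A round therefore multiplies it by at most $e^{8m_j\delta}$. The expected birth weight times the subsequent halvings equals $1/(4m_j)$, with $m_j$ the final scale. By (4), the expected solvent weight is at most $4^Be^{24\Lambda}$. ∎

### 3.1 Proof of Theorem 2(a)–(c)

For (a) and (b), multiply the last potential by $1$ at state $0$, by $\theta=e^{-C_1\Lambda}$ at solvent states, and by $0$ elsewhere. The path that stays at $0$ has unnormalised mass $1$, and $Z\le2$ by Lemma 5. Consequently
$$\mathbb P^\star\ge\tfrac12\mathbb P^0.$$
A class that succeeds carries a fraction at least $\theta c_1/m_j$ of the terminal weight. Suppose that the final scales satisfy
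$$n\theta c_1/m_j\ge2\quad\text{for every class }j.\tag{9}$$
Under $\mathbb P^0$, each class is then represented among the $n$ draws with probability at least $\frac34(1-e^{-2})\ge\frac12$.

*Proof of (a).* The condition $2\le N^c$ makes $N$ large when $c$ is small. First suppose that $n/k$ exceeds a large absolute constant. Use Design I with
$$m=4k,\qquad\Lambda=C_1^{-1}\log\frac{c_1n}{8k},\qquad\tau=\Lambda/m.$$
Then (9) holds, $\ell\le N^{c_0}$, and $\Lambda\ge\max\{1,\log(n/k)/(2C_1)\}$. The number of represented classes is at most $4k$ and has mean at least $2k$. It is therefore at least $k$ with probability at least $1/3$. On that event $H_{n,k}\ge\tau N$, so $\mathbb E^\star[H_{n,k}]\ge\Lambda N/(24k)$.

If $n/k$ is bounded, use constant potentials and follow $2k$ of the draws. Each generation, including the sampling step, removes at most $2k^2/N$ lineages on average. After $\lfloor N/(4k)\rfloor$ generations, at least $k$ remain with probability at least $1/2$. This gives the claim after decreasing $c$. ∎

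*Proof of (b).* For bounded $n$, constant potentials suffice, since $\mathbb E^\star[H_{2,2}]\to N-1$ as $T\to\infty$. For large $n$, the height bound is (a) with $k=2$.

For the length, use Design II with $\Lambda=c_2\log n$ and $q=\lfloor\Lambda\rfloor$. If the absolute constant $c_2$ is small and $n$ is large, then $q\ge12$, $\Lambda\le2^q$, $\ell\le n^{c_0}$ and $16^qe^{C_1\Lambda}\le\sqrt n$. All scales are at most $16^q$, so (9) holds. Throughout phase $l$, the number of ancestors is at least the number of represented classes of cohort $l$. Therefore
$$\mathbb E^\star[L_n]\ge\frac12\sum_{l=q+1}^{2q}\Lambda4^{-l}N\Big(\frac{4^l}2-1\Big)\ge\frac{q\Lambda N}8.\qquad∎$$

*Proof of (c).* Use Design I with $m=2k$. This time, multiply the last potential by the indicator of the solvent states. By Lemma 5, $Z\le e^{2C_1k\tau}$. By Lemma 4 and Markov's inequality, at least $k$ classes succeed with $\mathbb P$-probability at least $1/2$.

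Let $S$ be the terminal weight before the indicator is applied. The ideal total weight is $5/4$ after the birth step, and no ideal offer decreases it. There are $\tilde O(1/\delta)$ linear steps and gates, so Lemma 2(i) gives $S\ge1$ with probability $1-\tilde O(\delta)$.

Suppose both events occur. Then $\hat Z\le S$, and $k$ classes each have weight at least $c_1S/(2k)$. Hence
$$\hat Z\,p_k(\lfloor\tau N\rfloor)\ge\frac{k!\,\{c_1S/(2k)\}^k}{\hat Z^{k-1}}\ge\Big(\frac{c_1}{2e}\Big)^k.$$
By Lemma 1, the limit inferior is at least $\frac12\{c_1/(2e)\}^ke^{-2C_1k\tau}$. This is at least $e^{-Ck\tau}$ because $\tau\ge1$. ∎

## 4 Illustrative applications

### 4.1 The cost of particle Gibbs

Let $P$ be the kernel that runs conditional SMC and returns the ancestral path of one weighted draw. No backward or ancestor sampling is used.

**Corollary 1.** *Consider any model for which the law of $x_0$ under $\pi$ has no atoms, any selection rule, and $N\ge2$. For every $M\ge1$,*
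$$\int\pi(dx)\,\|P^M(x,\cdot)-\pi\|_{\rm TV}\ge1-Me^{-(T+1)/(2N)}.$$
*If the left side is at most $1/2$, then the number $MN(T+1)$ of particles generated is at least $e(T+1)^2/4$.*

Thus no choice of proposals or intermediate potentials allows a bounded number of iterations to suffice when $N=o(T)$.

*Proof.* By Lemma 1, the old and new paths are two independent weighted draws given the run. So $P$ preserves $\pi$, and by (1) a stationary update changes $x_0$ with probability at most $e^{-(T+1)/(2N)}$. Take a union bound over $M$ updates. The set of paths with a given $x_0$ is $\pi$-null, which gives the first claim. The second follows from $e^w\ge ew$. ∎

### 4.2 Path storage

**Corollary 2.** *Use the standard rule under the standing assumption, with $N\ge3$. Suppose that the last potential satisfies $1/G\le g_T\le G$. The expected number of nodes in the ancestral tree of all $N$ terminal particles is at most*
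$$T+1+2N(1+\log N)\{1+\log(G^2N)\}.$$
*For each $N$ there is a model with $G=1$ for which it is at least $T+1+cN(\log N)^2$, with $c>0$ absolute.*

*Proof.* Each terminal particle has normalised weight at least $1/(G^2N)$. If the population has at least $k$ ancestors in generation $T-s$, then $p_k(s)^{1/k}\ge1/(G^2N)$. By (1), this has probability at most $G^2Ne^{-(k-1)(s+1)/(2N)}$. The expected number of such generations is therefore at most $2N\{1+\log(G^2N)\}/(k-1)$. Now sum over $k\ge2$.

For the lower bound, append a neutral generation to a model from Theorem 2(b) with $n=N-1$. The parents of its free particles are $N-1$ weighted draws. ∎

## Appendix A: Proof of Lemma 3

Parts 1 and 2 of a round contain $\tilde O(1)$ operations, and $N^{-1/10}=\delta^2$. By Lemma 2, outside an event of probability $\tilde O(\delta^2)$, each is within relative error $\delta^2$ of its ideal version.

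Each ideal operation changes the frequencies by $\tilde O(\delta)$. Offer $(j,i)$ therefore passes its gate with conditional probability $e^{-2^iy_j}+\tilde O(\delta)$, where $y_j$ is evaluated at the start of the round. The change $\Delta_1$ in frequencies over these two parts satisfies
$$\mathbb E[\Delta_1]=\delta\Big\{v-\Big(\sum_zv_z\Big)f\Big\}+\tilde O(\delta^2),\qquad\mathbb E|\Delta_1|^2+\mathbb E|\Delta_1|^3=\tilde O(\delta^2).$$
Here we define the frequencies arbitrarily if all weights vanish.

A neutral generation sends $f'$ to $\{\operatorname{Multinomial}(N-\iota,f')+\iota e_0\}/N$. Its increment has mean $\iota(e_0-f')/N$, covariance $(N-\iota)N^{-2}\{\operatorname{diag}f'-f'f'^{\top}\}$, and fourth moment $\tilde O(N^{-2})$. By Burkholder's inequality, the displacement after at most $\lceil\delta N\rceil$ such generations has fourth moment $\tilde O(\delta^2)$.

Replacing $f'$ by $f$ in the one-step means and covariances now shows that the change $\Delta_2$ over part 3 satisfies
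$$\mathbb E[\Delta_2]=\delta\iota(e_0-f)+\tilde O(\delta^{3/2}),\qquad\mathbb E[\Delta_2\Delta_2^\top]=\delta\{\operatorname{diag}f-ff^\top\}+\tilde O(\delta^{3/2}).$$
By the Cauchy–Schwarz inequality, the cross moments of $\Delta_1$ and $\Delta_2$ are $\tilde O(\delta^{3/2})$. Also $\mathbb E|\Delta|^3=\tilde O(\delta^{3/2})$ for $\Delta=\Delta_1+\Delta_2$.

Markov's inequality shows that the round is irregular with probability $\tilde O(\delta^{5/4})$. As $|\Delta|\le2$, restricting to regular rounds changes each moment by at most this order. Taylor's theorem concludes the proof. ∎

## Appendix B: Comparison with the neutral model for three or more lineages

We prove Theorem 2(d). Let $\sigma_k$ denote the $k$th elementary symmetric polynomial. If $x$ lists the terminal weights of classes inherited from generation $0$, then
$$\hat Z\,p_k(T)\ge k!\,\sigma_k(x)/|x|^{k-1}.$$
When exactly $k$ classes remain, the right side is decreasing in any weight whose frequency exceeds $1/(k-1)$. For $k\ge3$ it can therefore help to discard weight.

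*The model.* Let $\mu$ be uniform on $m$ classes, with $g_0=1$, and run $\lfloor\tau_0N\rfloor$ neutral generations. Then treat each class $j=1,\dots,m$ in turn as follows.

1. A linear step splits off a fraction $\epsilon$ of class $j$ and gives a new *marker* state the weight $|x|$.
2. A gate targets the marker, with intensity $2\kappa$ on the classes other than $j$.
3. A gate targets the split-off part, with intensity $2\log2$ on the marker.
4. A linear step reunites class $j$ and deletes the marker.

Ideally this multiplies $x_j$ by a factor $\xi_j$. The factor is $1-\epsilon$ with probability $\frac12e^{-\kappa(1-f_j)}$, where $f_j$ is the current frequency, and is $1$ otherwise. By Lemma 2(ii), $Z=1$.

For $J\subseteq\{1,\dots,m\}$ of size $k$, and frequencies $f$ at the end of the neutral generations, define the continuous function
$$\psi_J(f)=\mathbb E\Big[\prod_{j\in J}\xi_j\Big/\Big(\sum_j\xi_jf_j\Big)^{k-1}\Big].$$
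Let $f(\tau)$ be the neutral Wright–Fisher diffusion started from the uniform vector. The neutral frequencies after $\lfloor\tau_0N\rfloor$ generations converge in law to $f(\tau_0)$ (Ethier and Kurtz, 1986, Chapter 10). Lemmata 1 and 2 and Fatou's lemma give
$$\liminf_{N\to\infty}\mathbb P^\star[A_k(T)=k]\ge k!\sum_{|J|=k}\mathbb E\Big[\psi_J(f(\tau_0))\prod_{j\in J}f_j(\tau_0)\Big].\tag{10}$$

*The long-time limit.* Let $\zeta$ be Dirichlet$(2,\dots,2)$ on the face $J$. We use the classical fact that, for continuous $\psi$,
$$e^{\binom k2\tau}\,\mathbb E\Big[\psi(f(\tau))\prod_{j\in J}f_j(\tau)\Big]\longrightarrow m^{-k}\,\mathbb E[\psi(\zeta)]\qquad(\tau\to\infty).\tag{11}$$
To verify it, note that the moments $M_\nu=\mathbb E\prod_jf_j(\tau)^{\nu_j}$ satisfy
$$M_\nu'=-\binom{|\nu|}2M_\nu+\sum_j\binom{\nu_j}2M_{\nu-e_j}.$$
By induction on $|\nu|$, the quantity $e^{\binom k2\tau}M_\nu$ tends to zero if the support of $\nu$ strictly contains $J$. If the support is $J$, it tends to
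$$m^{-k}\,\frac{(2k-1)!\prod_j\nu_j!}{(|\nu|+k-1)!}=m^{-k}\,\mathbb E\prod_{j\in J}\zeta_j^{\nu_j-1}.$$
This proves (11) for polynomials, and uniform approximation extends it to continuous $\psi$.

*Choice of parameters.* Absent classes have no effect on the ideal operations, so $\mathbb E[\psi_J(\zeta)]$ depends on neither $J$ nor $m$. As $\epsilon\to0$,
$$\mathbb E[\psi_J(\zeta)]=1+\frac\epsilon2\sum_{j\in J}\mathbb E\big[e^{-\kappa(1-\zeta_j)}\{(k-1)\zeta_j-1\}\big]+O(\epsilon^2).$$
For large $\kappa$ the sum is positive, because the exponentially tilted law of $\zeta_j$ concentrates at $1$ and $k>2$. Fix such a $\kappa$, and then $\epsilon$ with $\mathbb E[\psi_J(\zeta)]>1$. Choose $m$ so that $(m)_km^{-k}\,\mathbb E[\psi_J(\zeta)]>1$. By (11), for large $\tau_0$ the right side of (10) equals $e^{-\gamma_0\tau_0}$ for some $\gamma_0<\binom k2$.

*Concatenation.* Join $\lfloor\tau/\tau_0\rfloor-1$ copies of this model, and pad the horizon to $\lfloor\tau N\rfloor$ with a neutral block of at most $2\tau_0N+1$ generations. Each block starts with fresh draws from $\mu$, regardless of the parents.

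Under $\mathbb P$ the blocks are independent and $\hat Z$ factorises. The parents of $k$ distinct particles at the start of a block are independent weighted draws from the previous block. By Lemma 1, the probabilities of no coalescence therefore multiply. Any $\gamma\in(\gamma_0,\binom k2)$ now works for all large $\tau$. ∎

## Appendix C: A selection rule that asymptotically attains the root inequality

Take all potentials equal to $1$, and let $x_j$ be the current total weight of the descendants of initial particle $j$. If $\sigma_k(x)>0$, give each descendant $i$ of $j$ the selection probability
$$r^{(i)}=\frac{W^{(i)}\,\partial_j\sigma_k(x)}{k\,\sigma_k(x)}.$$
Otherwise use the standard rule. These probabilities sum to one by Euler's identity, and are positive wherever the weights are.

**Proposition 1.** *For this model and rule, and $2\le k\le N$,*
$$\mathbb E^\star\big[p_k(T)^{1/k}\big]\ge\rho_k^{(T+1)/k}\exp(-k^2e^kT/N^2).$$

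For fixed $k$ and $T=o(N^2)$, the ratio of the two middle terms of (1), with $s=T$, therefore tends to one.

*Proof.* As in Theorem 1, the left side is $\mathbb E[Y_T^{1/k}]$, where $Y_t=k!\,\sigma_k(x)$ at generation $t$ and $Y_0=\rho_k$. Condition on $\mathcal G_t$ with $Y_t>0$, and ignore extinct families.

For sets $J$ of size $k$, put $\omega_J=\prod_{j\in J}x_j/\sigma_k(x)$. Family $j$ is selected with probability $\alpha_j=k^{-1}\sum_{J\ni j}\omega_J$. If it has $\nu_j$ children, its weight is multiplied by $\nu_j/(N\alpha_j)$. Hence $Y_{t+1}=\rho_kY_tU$, where $U$ is the U-statistic of the $N$ independently selected families with kernel
$$\varphi(j_1,\dots,j_k)=\frac{\omega_{\{j_1,\dots,j_k\}}}{k!\,\alpha_{j_1}\cdots\alpha_{j_k}}$$
for distinct arguments, and $\varphi=0$ otherwise. Our choice of $\alpha$ gives $\mathbb E[\varphi\mid j_1]=1$, so the kernel is degenerate.

Newton's inequality $\sigma_{k-2}\sigma_k\le\sigma_{k-1}^2$, applied to the remaining variables, shows that any two inclusion events are negatively correlated under $\omega$. Conditioning on inclusions gives a law of the same form, so iteration yields $\omega_J\le\prod_{j\in J}(k\alpha_j)$. Thus $\varphi\le k^k/k!\le e^k$ and $\operatorname{Var}\varphi\le e^k$.

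In the decomposition of Hoeffding (1948), the order-$i$ contribution to $\operatorname{Var}U$ is $(k)_i/(N)_i$ times its contribution to $\operatorname{Var}\varphi$. The order-one contribution vanishes, so $\operatorname{Var}U\le k^2e^k/N^2$. Since $\mathbb E[U]=1$, Hölder's inequality gives
$$\mathbb E[U^{1/k}]\ge(\mathbb E[U^2])^{-(1-1/k)}\ge e^{-\operatorname{Var}U}.$$
Applying this in each of the $T$ generations proves the claim. ∎
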